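# Guaranteed Profits in Ride-Sharing Networks with Mixed Autonomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the steady-state ride-sharing model of Wei, Rodriguez, Pedarsani and Coogan, in which identical drivers enter freely, drivers are dispatched before autonomous vehicles, and revenue is concave. Its optimal profit presumes that pay is set exactly and that drivers settle on the equilibrium the platform prefers. We show that dropping either presumption leads to the same *guaranteed profit*, and we characterize this profit on every network. If pay on $n$ locations can respond to the drivers through $L\le n$ scalar inputs, the ratio of optimal to guaranteed profit is at most $2-L/n$. For $n\ge3$ and $L\le n-2$, star networks with a tailored valuation distribution have ratio at least $2-L/(n-2)-\varepsilon$. For fixed pay, the ratio approaches 2 even with uniform valuations and equal rider masses. These extreme examples have thin profit margins. Finally, in the three-location example where the benefit of a mixed fleet was observed, fixed pay guarantees no more than the better pure fleet, for every driver retention rate and every vehicle cost.

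## I. Introduction

A ride-sharing platform that adopts autonomous vehicles (AVs) controls its two sources of supply in different ways. It chooses how many AVs to run, but it influences the number of human drivers only through pay. A profitable mix of the two is useful only if pay can actually produce it.

For networks without AVs, Bimpikis, Candogan and Saban [3] showed that suitable compensations support the optimal flow of drivers as an equilibrium. Wei, Rodriguez, Pedarsani and Coogan [1] added AVs, gave drivers priority in dispatch, and extended this construction. They found a range of AV costs in which a mixed fleet beats both pure fleets. The sequel [2] determines this range for a family of networks and reports that three dispatch rules yield the same optimal profit. These works optimize over equilibria as well as over prices and pay. In a different model, Gao et al. [4] let the platform choose the demand that drivers see, and prove that all driver equilibria then give the same profit.

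In this paper, we ask how far the equilibrium construction in [1, Lemma 1] can be strengthened. Under driver priority, a driver is certain to get a ride wherever AVs are serving. Additional drivers do not lower earnings there, so congestion may fail to determine the mix. Our results are as follows.

1. We assign to each operating plan a number of *degrees of freedom*. With $L$ inputs for adjusting pay, the supremum of the profits the platform can guarantee is the best value of a plan with at most $L$ degrees of freedom. The same limit holds when the platform selects the equilibrium but its base pay has a generic error, however small (Theorem 1).
2. The resulting loss is at most a factor $2-L/n$ (Theorem 2). Over all networks with concave revenue, this is tight up to replacing $n$ by $n-2$ (Theorem 3). With uniform valuations and equal rider masses, linearly many inputs are still needed to improve on the factor 2 (Theorem 4).
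3. In the example of [1], none of the gain from mixing can be guaranteed with fixed pay (Proposition 1). On other networks, giving AVs priority nearly doubles the guaranteed profit (Corollary 1).

The distinction between favorable and unfavorable equilibrium selection is classical. It disappears in generic finite leadership games with one follower [5], and it is central to contracting with externalities [6]. Counting dimensions to study generic equilibria is also standard, and is applied to a ride-hailing mean-field game in [7]. Our compensation scheme borrows the idea of selecting a solution by a small perturbation [8]. To our knowledge, the characterization and bounds above are new. We do not use the convex reformulations of [1], [2].

Section II describes the model, and Section III introduces plans and their degrees of freedom. Section IV characterizes the guaranteed profit. Section V proves the bounds, Section VI treats the example of [1], and Section VII concludes.

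## II. Problem Formulation

We write $|u|=\sum_i|u_i|$. Minima, maxima, positive parts and inequalities of vectors are componentwise.

### A. Model Definition

The data are those of [1].

- There are $n$ equidistant locations. Each period, a mass $\theta_i>0$ of potential riders appears at $i$, and a fraction $\alpha_{ij}$ of them is bound for $j$. The matrix $A=(\alpha_{ij})$ is row-stochastic with zero diagonal.
- Valuations have a continuous distribution $F$ with support $[0,\bar p]$. A price $p_i\in[0,\bar p)$ produces demand $d_i=\theta_i(1-F(p_i))>0$.
- A driver stays for another period with probability $\beta\in(0,1)$ and has lifetime outside option $\omega>0$. We put $w=(1-\beta)\omega$.
- An AV costs $s>0$ per period, as in the objective of [1], and $k=s/\omega$.

**Assumption 1.** The matrix $A$ is irreducible, and each revenue curve $R_i(d)=d\,F^{-1}(1-d/\theta_i)$ is concave on $[0,\theta_i]$.

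This assumption holds throughout, as it does in [1].

### B. Equilibrium Definition

Let $x_i$ be the mass of drivers at $i$. Since drivers have priority, they serve $h=\min(x,d)$ rides, and a driver at $i$ is matched with probability $q_i=d_i/\max(x_i,d_i)$. With new drivers $\delta_i\ge0$ and empty moves $y_{ij}\ge0$, stationarity requires
$$\sum_j y_{ij}=x_i-h_i,\qquad x_i=\beta(A^Th)_i+\beta\sum_jy_{ji}+\delta_i. \tag{1}$$
If a ride from $i$ pays the driver $c_i$, expected lifetime earnings solve
$$V_i=q_i\big(c_i+\beta(AV)_i\big)+(1-q_i)\beta\max_jV_j. \tag{2}$$

**Definition 1.** A *compensation scheme with $L$ inputs* is a map $c(x)=c^0+B\psi(x)\ge0$, where $B\in\mathbb R^{n\times L}$ and $\psi:\mathbb R^n_+\to\mathbb R^L$ is bounded and continuous.

The fixed compensations of [1] are the case $L=0$. A citywide bonus that depends on the number of drivers uses one input. Surge pay in $L$ zones uses $L$ inputs.

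**Definition 2.** Given prices and a scheme, $x\ge0$ is an *equilibrium* if (1) and (2) hold with $c=c(x)$ for some $\delta_i,y_{ij}\ge0$, and $V_i\le\omega$ for all $i$, with equality wherever $\delta_i+\sum_jy_{ji}>0$.

This is the free-entry condition underlying [2], [3]. It includes the equilibria of [1], which have $V_i=\omega$ everywhere.

Let $M=I-\beta A^T$, which is invertible. The idle drivers and the inflow of new or relocated drivers are
$$y=x-h,\qquad e=x-\beta A^Th=y+Mh. \tag{3}$$
We call $i$ an *entry location* if $e_i>0$. Let $W$ be the unique solution of
$$W_i=w-q_ic_i+\beta q_i(AW)_i. \tag{4}$$
It is continuous in $(x,c)$. Multiplying (4) by $x_i$ and summing gives
$$e\cdot W=w|x|-c\cdot h. \tag{5}$$

**Lemma 1.** *A vector $x\ge0$ is an equilibrium if and only if $e\ge0$, $W\ge0$ and $e\cdot W=0$. Total pay at an equilibrium is $w|x|$. An equilibrium exists for all prices and schemes.*

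*Proof.* At an equilibrium, $e_i=\delta_i+\beta\sum_jy_{ji}\ge0$ and $|e|=(1-\beta)|x|+\beta|y|$. If $x\ne0$, then $e\neq0$ and hence $\max_jV_j=\omega$. If $x=0$, then $q=\mathbf 1$. In both cases $\omega\mathbf 1-V$ solves (4), which gives the three conditions.

Conversely, under these conditions either $\min_jW_j=0$ or $x=0$, so $V=\omega\mathbf 1-W$ solves (2). For $x\ne0$, equation (1) holds with $\delta_i=(1-\beta)|x|e_i/|e|$ and $y_{ji}=y_je_i/|e|$. The claim on pay follows from (5).

For existence, take $e\ge0$ as the variable. The map $x\mapsto e+\beta A^T\min(x,d)$ is an $\ell_1$-contraction. Its fixed point $x(e)\ge e$ is continuous in $e$, and so is $W(e)$. By (5), $e\cdot W(e)>0$ when $|e|=C$ and $C$ is large.

The Hartman–Stampacchia theorem [9] states that a continuous map $W$ on a nonempty compact convex set has a point $e$ with $W(e)\cdot(e'-e)\ge0$ for all $e'$ in the set. Apply it to $\{e\ge0:|e|\le C\}$. Taking $e'=0$ gives $e\cdot W\le0$, so $|e|<C$. Increasing one coordinate of $e$ then gives $W\ge0$. ∎

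After observing $x$, the platform chooses AV rides $a$ with $0\le a\le d-h$. The smallest AV fleet that provides them has size
$$Z(a)=|\max(a,A^Ta)|=|a|+r(a),$$
where $r(a)=|(A^Ta-a)_+|=|(a-A^Ta)_+|$ is the mass moving empty. The *profit of the equilibrium* is
$$\max_{0\le a\le d-h}\ p\cdot(h+a)-w|x|-sZ(a).$$
Letting the platform choose $a$ last only strengthens our upper bounds. Our guarantees use $a=d-h$, as in [1].

## III. Profit Maximization and Degrees of Freedom

A *plan* is a nonnegative triple $(x,h,a)$ such that, with $y$ and $e$ given by (3),
$$y\ge0,\qquad e\ge0,\qquad h+a\le\theta,\qquad a_iy_i=0\ \text{ for all } i.$$
The last constraint is driver priority. The value of the plan is
$$\Phi(x,h,a)=\sum_iR_i(h_i+a_i)-w|x|-sZ(a).$$
Maximizing $\Phi$ is the "original optimization problem" of [1], with $d=h+a$ and the relocation variables eliminated. Let $\Pi^*$ be its value. Let $\Pi_H$ and $\Pi_A$ be the best values of human-only plans ($a=0$) and AV-only plans ($x=h=0$). Since $R_i$ is concave and $R_i(0)=0$,
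$$\Phi(x,h,a)\le\Phi(x,h,0)+\Phi(0,0,a). \tag{6}$$

**Definition 3.** The number of *degrees of freedom* of a plan is $\nu=\dim D$, where
$$D=\{u\in\mathbb R^n:\ u_i=0\text{ if }a_i=0,\quad (Mu)_i=0\text{ if }e_i=0\}.$$

A vector in $D$ is a change in human rides that is produced at existing entry locations and is absorbed entirely by displacing AVs. Since $M$ is invertible,
$$\nu\le\#\{i:e_i>0\},\quad\text{with equality if }a_i>0\text{ for all }i. \tag{7}$$
Human-only and AV-only plans have $\nu=0$.

**Lemma 2.** *Let $x$ be an equilibrium with compensation vector $c$, and let $0\le a\le d-h$. Then $(x,h,a)$ is a plan, it earns at most $\Phi(x,h,a)$, and $c-w\mathbf 1$ is orthogonal to $D$.*

*Proof.* If $a_i>0$, then $x_i<d_i$, so $y_i=0$ and $q_i=1$. Thus the triple is a plan. Since $h_i+a_i\le d_i$, we have $p_i(h_i+a_i)\le R_i(h_i+a_i)$. Finally, (4) gives $w-c_i=(M^TW)_i$ wherever $a_i>0$. For $u\in D$ it follows that $u\cdot(w\mathbf 1-c)=(Mu)\cdot W$. This is zero because $W$ vanishes at entry locations. ∎

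## IV. An Optimization Problem for the Guaranteed Profit

For $0\le L\le n$, define
$$\Pi_L=\sup\{\Phi(x,h,a):(x,h,a)\text{ is a plan with }\nu\le L\}.$$
Then $\max(\Pi_H,\Pi_A)\le\Pi_0\le\dots\le\Pi_n=\Pi^*$. We show that $\Pi_L$ is the profit that $L$ inputs can guarantee. The main step is that one input per degree of freedom excludes every equilibrium far from a target.

**Lemma 3.** *Let $(x^*,h^*,a^*)$ be a plan with $\nu$ degrees of freedom, and fix the demand $d=h^*+a^*$, assumed positive everywhere. For small $\epsilon>0$ there are schemes $c^\epsilon$ with $\nu$ inputs with the following property. As $\epsilon\to0$, the equilibria under $c^\epsilon+\zeta$ converge to $x^*$, uniformly over all equilibria and all errors $\|\zeta\|_\infty\le\epsilon^2$. Each input adjusts pay at one location and depends only on the drivers there.*

*Proof.* Choose a set $J$ of $\nu$ coordinates such that the only vector of $D$ vanishing on $J$ is zero. Let $t$ and $g$ be the indicator vectors of $\{i:a_i^*=0\}$ and $\{i:e_i^*=0\}$. Put $m_i=1+y_i^*/d_i$ and $u=h-h^*$, and define
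$$c_i^\epsilon(x)=wm_i+\epsilon\big(t_i-(M^Tg)_i-\mathbf 1_{i\in J}\,u_i\big).$$
The leading term is the compensation used in [1], [3]. Write $c^\epsilon+\zeta=wm+\epsilon\gamma$. Since $u$ is bounded, $\|\gamma\|_\infty\le\Gamma$ for a constant $\Gamma$. Fix any equilibrium $x$. Implied constants below do not depend on $x$, $\zeta$ or $\epsilon$.

*Step 1: $W=O(\epsilon)$.* Let $j$ maximize $W_j$. If $x_j\le x_j^*$, then $q_jm_j\ge1$, and (4) gives $W_j\le\epsilon\Gamma+\beta W_j$, as required.

Suppose that $x_j>x_j^*$, and let $P=\{i:u_i>0\}$. For $i\in P$ we have $a_i^*>0$, so $m_i=1$ and $x_i-x_i^*\ge u_i>0$. Let $K$ consist of $j$ and all locations with a path to $j$ whose vertices other than $j$ lie in $P$. Every member of $P$ with an edge into $K$ belongs to $K$. If $e$ vanished on $K$, summing (3) over $K$ would give
$$0<\sum_{i\in K}(x_i-x_i^*)\le\beta\sum_{i\in K\cap P}u_i\le\beta\sum_{i\in K}(x_i-x_i^*),$$
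which is impossible.

Hence some simple path leads from an entry location, where $W=0$, through $P$ to $j$. Along each edge $(i,i')$ of this path, (4) gives
$$W_i+\epsilon\Gamma\ge(1-q_i)w+q_i\beta\alpha_{ii'}W_{i'}\ge\min\{w,\beta\alpha_{ii'}W_{i'}\}.$$
For small $\epsilon$, induction along the path yields $W_j=O(\epsilon)$.

*Step 2: $y=y^*+O(\epsilon)$.* By (4) and Step 1,
$$\frac{d_i+y_i^*}{d_i+y_i}=q_im_i=1+O(\epsilon).$$

*Step 3: $u\to0$.* If $y_i^*>0$, then $y_i>0$ for small $\epsilon$, and so $u_i=0$. If $y_i^*=0$, dividing (4) by $q_i$ gives
$$(M^TW)_i=(w-W_i)\,y_i/d_i-\epsilon\gamma_i.$$
Here $W_i\le w$, and $y_i>0$ implies $u_i=d_i-h_i^*\ge0$. In both cases, $u_i(M^TW)_i\ge-\epsilon\gamma_iu_i$. Since $Mu=e-e^*-(y-y^*)$ and $W\cdot e=0$,
$$-\epsilon\,\gamma\cdot u\le W\cdot Mu=-W\cdot e^*-W\cdot(y-y^*)\le O(\epsilon^2).$$
Now substitute the definition of $\gamma$. We have $g\cdot Mu=g\cdot e+O(\epsilon)$, and $u_i\le0$ wherever $a_i^*=0$. Therefore
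$$\sum_{i:\,a_i^*=0}|u_i|+\sum_{i:\,e_i^*=0}e_i+\sum_{i\in J}u_i^2\le O(\epsilon).$$
Along any sequence of equilibria with $\epsilon\to0$, every limit point of $u$ thus lies in $D$ and vanishes on $J$. Hence $u\to0$ and $x=h+y\to x^*$. ∎

**Theorem 1.** *For every network satisfying Assumption 1 and every $0\le L\le n$, the following hold.*

1. *For each $B\in\mathbb R^{n\times L}$ there is a finite union $\mathcal N$ of hyperplanes with this property. If $c^0\notin\mathcal N$, then every equilibrium, under any prices and any compensation vector in $c^0+\operatorname{range}(B)$, has profit at most $\Pi_L$.*
2. *For all prices and every scheme with $L$ inputs, some equilibrium has profit at most $\Pi_L$.*
3. *For every $\varepsilon>0$, there are prices and a scheme with $L$ inputs under which every equilibrium has profit at least $\Pi_L-\varepsilon$. This remains true after any sufficiently small change in $c^0$.*

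*Proof.* For part 1, the space $D$ depends only on the supports of $a$ and $e$, so finitely many such spaces occur. In each one of dimension greater than $L$, choose $u\neq0$ with $B^Tu=0$, and include the hyperplane $u\cdot(c^0-w\mathbf 1)=0$ in $\mathcal N$. For $c^0\notin\mathcal N$, Lemma 2 shows that every resulting plan has $\nu\le L$.

For part 2, choose nonnegative $\zeta^j\to0$ with $c^0+\zeta^j\notin\mathcal N$. Let $x^j$ be an equilibrium of the perturbed scheme. These vectors are bounded by (5). A subsequence converges to some $x$, which by Lemma 1 is an equilibrium of the original scheme. Any $a$ with $0\le a\le d-h$ is the limit of the feasible choices $\min(a,d-h^j)$. Hence the bound of part 1 passes to $x$.

For part 3, take any plan with $\nu\le L$. We first approximate it by a plan with $\nu\le L$ and positive demand everywhere. If $x=0$, replace $a$ by $(1-\eta)a+\eta\theta$ for small $\eta>0$. Otherwise put $f_i=h_i/x_i$, with $f_i=1$ when $x_i=0$, so that
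$$x=\big(I-\beta A^T\operatorname{diag}f\big)^{-1}e,\qquad h_i=f_ix_i. \tag{8}$$
Keep $e$ and $a$, and replace $f_i$ by $\max(f_i,\eta)$ in (8). Irreducibility makes the new $h$ positive everywhere. Priority is preserved because $a_i>0$ implies $f_i=1$. Scale the triple by a factor tending to 1 as $\eta\to0$ to restore $h+a\le\theta$. The supports of $e$ and $a$ are unchanged, and the value converges.

Apply Lemma 3 to the approximating plan, and let AVs serve $d-h$. By Lemma 1 and continuity, the resulting profits converge uniformly to the value of that plan. ∎

In part 1, the platform may observe the error in $c^0$ and only then choose prices, inputs and the equilibrium. Thus the limit $\Pi_L$ does not depend on drivers behaving adversarially.

## V. How Much Profit Can Be Guaranteed?

We begin with a bound that holds on every network.

**Theorem 2.** *Under Assumption 1, $\Pi^*\le(2-L/n)\,\Pi_L$ for all $0\le L\le n$.*

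*Proof.* Take an optimal plan $(x,h,a)$, and put $\ell=L/n$ and $\Phi_A=\Phi(0,0,a)$. Let $S$ be a uniformly random set of $L$ locations. Define $(x^S,h^S)$ by (8), with the same $f$ and with $e$ set to zero outside $S$. The inverse in (8) is nonnegative, so $0\le h^S\le h$. Thus $(x^S,h^S,a)$ is a plan, and it has $\nu\le L$ by (7). Moreover, $\mathbb Ex^S=\ell x$ and $\mathbb Eh^S=\ell h$.

Each $R_i$ lies above its chord on $[a_i,a_i+h_i]$. Taking expectations gives
$$\Pi_L\ge(1-\ell)\Phi_A+\ell\,\Pi^*.$$
By (6), also $\Pi_L\ge\Pi_H\ge\Pi^*-\Phi_A$. Multiply this inequality by $1-\ell$ and add the two. ∎

The matching examples use the fact that withdrawing AV service from even one location forces AVs to move empty. For the Markov chain $A$, let $\tau$ be the largest expected hitting time between two distinct locations, and let $\tau_j$ be the expected return time to $j$. Let $\Pi_H^L$ be the best value of a human-only plan with at most $L$ entry locations.

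**Lemma 4.** *For every $a\ge0$ and every $j$,*
$$|a|\le\tau_ja_j+\tau\,r(a). \tag{9}$$
*If $\Phi(0,0,a)\le0$ whenever $a$ has a zero coordinate, then*
$$\Pi_L\le\max\{\Pi_H,\ \Pi_A+\Pi_H^L\}. \tag{10}$$
*This hypothesis holds if $\bar p\le s(1+1/\tau)$.*

*Proof.* Let $H_i$ be the expected hitting time of $j$ from $i$, with $H_j=0$. The vector $(I-A)H$ equals $1$ off $j$ and $1-\tau_j$ at $j$. Hence
$$|a|-\tau_ja_j=(a-A^Ta)\cdot H\le\tau r(a).$$

Now consider a plan with $\nu\le L$. If some $a_j=0$, its value is at most $\Pi_H$ by (6). Otherwise it has at most $L$ entry locations by (7), and (6) bounds its value by $\Pi_A+\Pi_H^L$. The last claim follows from (9) and $\Phi(0,0,a)\le(\bar p-s)|a|-s\,r(a)$. ∎

Since $\Pi_H^0=0$, every network has $\Pi_0=\max(\Pi_H,\Pi_A)$ once $\bar p\le s(1+1/\tau)$.

**Theorem 3.** *Fix $\beta,\omega,s$ with $w/(2-\beta)<s<w$. Let $n\ge3$, $0\le L\le n-2$ and $\varepsilon>0$. There are a star network on $n$ locations, with unequal rider masses and destination fractions, and a distribution $F$ satisfying Assumption 1, such that $\Pi_L>0$ and*
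$$\frac{\Pi^*}{\Pi_L}\ge2-\frac{L}{n-2}-\varepsilon.$$

*Proof.* The network has a hub $0$, a main leaf $1$, and a set $\mathcal I$ of $N=n-2$ minor leaves. Let $\Theta\ge N$ be large and put $\eta=\Theta^{-2}$. All rides from leaves go to the hub. A ride from the hub goes to each minor leaf with probability $\eta$, and otherwise to the main leaf.

*Step 1: break-even fares.* We seek a vector $b$, equal to $\lambda$ on $\mathcal I$ and to $\mu$ on $\{0,1\}$, and vectors $v,v'$ vanishing on $\mathcal I$, such that
$$b=s\mathbf 1+Av-v=w\mathbf 1+\beta Av'-v'.$$
The equations at the leaves hold with $v_0=\lambda-s$, $v_0'=(\lambda-w)/\beta$ and $v_1=v_1'=\lambda-\mu$. The equations at the hub become
$$2\mu+N\eta(\lambda-\mu)=2s,\qquad \mu=w+\beta(1-N\eta)(\lambda-\mu)-\frac{\lambda-w}{\beta}.$$
At $\eta=0$, their unique solution is $\mu=s$, $\lambda=s+\Delta$, where $\Delta=(w-s)/(1-\beta)$. All of $v_0,v_1,v_0',v_1'$ then equal $\Delta$, and our hypothesis says that $0<\Delta<s$. For large $\Theta$ there is therefore a solution with $\mu>0$ and these four numbers in $[\xi,s-\xi]$, for some $\xi>0$. In particular, $\lambda-\mu\ge\xi$.

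Every plan now satisfies
$$b\cdot a-sZ(a)=v\cdot(A^Ta-a)-s\,r(a)\le-\xi\,r(a), \tag{11}$$
$$b\cdot h-w|x|=v'\cdot(y-e)-w|y|\le-\xi\,(e_0+e_1+|y|). \tag{12}$$

*Step 2: idealized revenues.* Put $\sigma=\xi\min(1-\beta,1/\tau)$ and $\sigma'=\sigma(N-L)/(2\Theta)\le\sigma$. Until Step 5, use the concave curves
$$\hat R_i(d)=(\mu+\sigma')d\qquad(i\in\{0,1\},\ d\le\Theta),$$
$$\hat R_i(d)=(\lambda+\sigma)\min(d,1)+(\mu+\sigma')(d-1)_+\qquad(i\in\mathcal I,\ d\ge0).$$
The proofs of (6) and (10) apply to these curves unchanged. Constants in $O(1/\Theta)$ below depend only on $n$ and $\beta$.

*Step 3: upper bound on $\Pi_L$.* By (11),
$$\Phi(0,0,a)\le\sigma\sum_{i\in\mathcal I}a_i+\sigma'(a_0+a_1)-\xi\,r(a).$$
By (9), this is nonpositive if $a$ has a zero coordinate. In general, $\sum_{\mathcal I}a_i\le N\eta a_0+r(a)$, so $\Pi_A\le\sigma(N-L+N/\Theta)$.

For a human-only plan, let $X=e_0+e_1+|y|+\sum_{\mathcal I}(h_i-1)_+$. Since $e_i\le x_i$, we have $(1-\beta)|h|\le|e|\le X+N$. By (12),
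$$\Phi(x,h,0)\le\sigma\sum_{\mathcal I}\min(h_i,1)+\sigma'|h|-\xi X\le\sigma\sum_{\mathcal I}\min(h_i,1)+\frac{\sigma'N}{1-\beta}.$$
A minor leaf that is not an entry location has $h_i\le\eta h_0\le1/\Theta$. Hence $\Pi_H\le\sigma(N+O(1/\Theta))$ and $\Pi_H^L\le\sigma(L+O(1/\Theta))$. By (10),
$$\Pi_L\le\sigma\big(N+O(1/\Theta)\big).$$

*Step 4: a profitable plan.* Take $x=h=M^{-1}\mathbf 1_{\mathcal I}$, and take $a=A^Ta$ with $a_0=\Theta$. Then $h_i+a_i=1+O(1/\Theta)$ on $\mathcal I$, and $h_i+a_i=\Theta+O(1)$ on $\{0,1\}$. Scale the triple by a factor $1-O(1/\Theta)$ so that these loads lie strictly below $1$ and $\Theta$, respectively. The left sides of (11) and (12) vanish for this plan. Its value is therefore
$$\sigma\big(2N-L-O(1/\Theta)\big).$$

*Step 5: a common distribution.* Keep all parameters fixed. For $\iota>0$ and $z\in[0,1]$, define
$$\varrho(z)=\min\Big\{(\lambda+\sigma)z,\ (\mu+\sigma')z+\iota(\lambda+\sigma-\mu-\sigma'),\ \frac{1-z}{\iota}\Big\}+\iota^2z(1-z).$$
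This function is concave, and $\varrho(z)/z$ decreases continuously and strictly from $\lambda+\sigma+\iota^2$ to $0$. Thus $F^{-1}(1-z)=\varrho(z)/z$ defines a distribution satisfying Assumption 1.

Take $\theta_0=\theta_1=\Theta$ and $\theta_i=1/\iota$ on $\mathcal I$. Then $R_i(d)=\theta_i\varrho(d/\theta_i)\le\hat R_i(d)+O(\iota)$ uniformly in $d$. Also $R_i\to\hat R_i$ at the loads of Step 4 as $\iota\to0$. Both estimates therefore hold in the limit. Choose $\Theta$ large and then $\iota$ small. Positivity of $\Pi_L$ follows from Theorem 2. ∎

In particular, with fixed pay the ratio approaches 2 on three locations. The loss also occurs under the stronger assumption used in the second half of [1].

**Assumption 2.** Valuations are uniform on $[0,1]$, and $\theta=\mathbf 1$.

**Theorem 4.** *Fix $\beta\in(0,1)$, $\varepsilon>0$ and $\ell\ge0$ with $\ell':=\ell(1+\beta)/(1-\beta)<1$. There are arbitrarily large networks satisfying Assumptions 1 and 2, and costs $\omega,s$, such that for all $L\le\ell n$ we have $\Pi_L>0$ and*
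$$\frac{\Pi^*}{\Pi_L}\ge2-\ell'-\varepsilon.$$

*Proof.* Take a hub $0$ and $T^2$ disjoint directed paths with $T$ locations each. Rides from the hub go uniformly to the first locations of the paths. Other rides follow the paths, and the last location of each path leads to the hub. Thus $n=T^3+1$ and $\tau_0=T+1$.

Set $w=1-2\sigma$ and $s=1-2\sigma'$, where $\sigma'=\sigma\sqrt{(1-\ell')T}$. Given $T$, choose $\sigma>0$ so small that
$$2\sigma'\tau\le s,\qquad 2\sigma\le(1-\beta)w,\qquad \sigma+\sigma'T\le1.$$
Then (10) applies. Put $U=\sigma^2T^3$, and let $o(1)$ refer to $T\to\infty$.

*Step 1: pure fleets.* By (9),
$$\Phi(0,0,a)=2\sigma'|a|-\|a\|_2^2-s\,r(a)\le2\sigma'(T+1)a_0-a_0^2.$$
Hence $\Pi_A\le\sigma'^2(T+1)^2=(1-\ell'+o(1))U$. Also
$$\Phi(x,h,0)=\sum_i\big(2\sigma h_i-h_i^2-wy_i\big), \tag{13}$$
so $\Pi_H\le n\sigma^2=(1+o(1))U$.

*Step 2: few entry locations.* Cut the paths just before each entry location. Consider a piece that starts at an entry location, index it by $t=0,\dots,m-1$, and let $\hat h$ be the rides at its first location. For $t\ge1$ we have $h_t=\beta h_{t-1}-y_t$. Hence $h_t=\beta^t\hat h-\Delta_t$, where $\Delta_t\ge0$ and $\sum_t\Delta_t\le\sum_ty_t/(1-\beta)$.

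Put $\rho_t=\sigma(1+\beta)\beta^t\le2\sigma$. Then
$$2\sigma h_t-h_t^2\le\rho_t^2+2(\sigma-\rho_t)h_t,\qquad \sum_{t<m}(\sigma-\rho_t)\beta^t=\frac{\sigma(\beta^{2m}-\beta^m)}{1-\beta}\le0.$$
The piece therefore contributes to (13) at most
$$\sum_t\rho_t^2+2\sigma\sum_t\Delta_t-w\sum_ty_t\le\sigma^2\,\frac{1+\beta}{1-\beta}.$$
If drivers serve $z$ rides at the hub, then the hub and the remaining initial pieces carry at most $z/(1-\beta)$ rides. They contribute at most $2\sigma z/(1-\beta)-z^2\le\sigma^2/(1-\beta)^2$. Hence $\Pi_H^L\le(\ell'+o(1))U$, and (10) gives $\Pi_L\le(1+o(1))U$.

*Step 3: a profitable plan.* Let $j=\lceil\sqrt T\rceil$. At position $t\in\{1,\dots,T\}$ of each path, and at the hub, set
$$h_t=\sigma\beta^{(t-T+j)_+},\qquad a_t=\sigma'/T,\qquad h_0=\sigma T^2\beta^{j+1},\qquad a_0=\sigma'T.$$
Take $x=h$. For large $T$ we have $h\le\sigma\mathbf 1$, $e\ge0$ and $A^Ta=a$, so this is a plan. Its value is
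$$\Phi(x,h,0)+\Phi(0,0,a)-2h\cdot a\ \ge\ \sigma^2T^2(T-j)+\sigma'^2T(T+1)-2\sigma\sigma'T(T+1).$$
The right side is $(2-\ell'-o(1))U$. Positivity of $\Pi_L$ again follows from Theorem 2. ∎

Letting $\beta\to0$ shows that Theorem 2 is asymptotically sharp even under Assumption 2. The same example separates driver priority from the AV priority rule of [2].

**Corollary 1.** *For every $\beta\in(0,1)$ and $\varepsilon>0$, there are a network satisfying Assumptions 1 and 2 and costs $\omega,s$ with the following property. Under AV priority, some fixed prices, compensations and AV fleet earn at least $(2-\varepsilon)\Pi_0$ in every driver equilibrium, where $\Pi_0>0$ is the guaranteed profit under driver priority.*

*Proof.* Take the last plan above with $\ell=0$. Set prices giving demand $h+a$, and station $a_i$ AVs at each $i$. Under AV priority they all get rides, and their distribution is stationary. Drivers face the positive residual demand $h$. Apply Lemma 3 to the human-only plan $(h,h,0)$, which has $\nu=0$. It gives fixed compensations under which every equilibrium is arbitrarily close to $h$. The profit is then arbitrarily close to $\Phi(h,h,a)$. ∎

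## VI. Case Study

We return to the example of [1], which satisfies Assumption 2 with
$$A=\begin{bmatrix}0&\tfrac12&\tfrac12\\1&0&0\\1&0&0\end{bmatrix},\qquad\omega=1.$$
Here $w=1-\beta$ and $s=k$. For each tabulated $\beta$, [1] reports an interval of costs on which the optimal fleet is mixed.

**Proposition 1.** *In this example, $\Pi_0=\max(\Pi_H,\Pi_A)$ for every $\beta\in(0,1)$ and every $k>0$.*

*Proof.* Put $\kappa=s/w$.

*Case 1: $\kappa\le\max\{(1+\beta)/2,\ 4/5\}$.* We show that $\Pi^*=\Pi_A$. Let $v=\min\{s,(1-s)/3\}$ and $b=(s-v,s+v,s+v)$. Every plan satisfies
$$\Phi\le\tfrac14\|\mathbf 1-b\|_2^2+\big(b\cdot a-sZ(a)\big)+\big(b\cdot h-w|x|\big). \tag{14}$$
The first bracket equals $v(a_2+a_3-a_1)-s\,r(a)\le0$. The AV-only plan $a=(\mathbf 1-b)/2$ has $r(a)=a_2+a_3-a_1=(1-s-3v)/2$, which is zero unless $v=s$. Its value is thus $\frac14\|\mathbf 1-b\|_2^2$.

Since $x\ge h$ and $x_1\ge\beta(h_2+h_3)$, the second bracket is at most
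$$(s+v-w)(h_2+h_3)-(w-s+v)x_1\le(h_2+h_3)\big[(1-\beta)v-(1+\beta)(w-s)\big].$$
If $\kappa\le(1+\beta)/2$, this is nonpositive because $v\le s$. If $\kappa\le4/5$, it is nonpositive because $w=1-\beta$ and
$$3v\le1-\kappa+\kappa\beta\le(1-\kappa)(1+4\beta)\le3(1-\kappa)(1+\beta).$$

*Case 2: $\kappa>\max\{(1+\beta)/2,\ 4/5\}$.* By (7), a plan with $\nu=0$ is either AV-only or has some $a_j=0$. Consider the second kind, and put $Q=a_2+a_3$.

We always have $Z(a)\ge2\max(a_1,Q)$. We also have $Z(a)\ge\frac54(a_1+Q)$. This is immediate if $a_1=0$. If instead a leaf has no AV rides, then
$$Z(a)\ge\max(a_1,Q)+Q+\frac{a_1}2\ge\frac{3a_1+Q}4+Q+\frac{a_1}2=\frac54(a_1+Q).$$

Let a bar denote averaging over the two leaves, and set $x'=\max(\bar a,\beta A^T\bar a)$. Then
$$|x'|=\max(a_1,\beta Q)+\max(Q,\beta a_1)\le\max\{a_1+Q,\ (1+\beta)\max(a_1,Q)\}\le\kappa Z(a).$$
The human-only plan $(\bar x+x',\bar h+\bar a,0)$ therefore costs no more than the given plan. By concavity, it has at least as much revenue. ∎

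The gain that is lost can be seen explicitly. Take $\beta=\frac12$ and $k=\frac12-\Delta$ with $0<\Delta<\frac1{16}$. The plan
$$x=h=\big(\tfrac14-4\Delta\big)\mathbf 1,\qquad a=(6\Delta,3\Delta,3\Delta)$$
has value $\frac3{16}+6\Delta^2$. We have $\Pi_H\le\frac3{16}$, and (14) with $x=h=0$ gives $\Pi_A\le\frac23(1-s)^2$. The plan exceeds these bounds by $6\Delta^2$ and $\frac{16}3(\frac1{16}-\Delta)^2$, respectively. It has two degrees of freedom. The compensation that supports it in [1] is $c=w\mathbf 1$, under which having no drivers is also an equilibrium.

For other parameters, some gain from mixing can be guaranteed. On the same network, take $\beta=\frac1{10}$ and $s=\frac34w$, and let $\omega\to0$. Each pure fleet earns at most $\frac34-\frac32w+O(w^2)$. The plan $x=h=(20,1,199)/398$, $a=\frac12\mathbf 1-h$ has value at least $\frac34-1.47w$. It has $\nu=0$, because its only entry location is served entirely by drivers.

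## VII. Conclusions

In the driver-priority model of [1], the profit that pay with $L$ inputs can guarantee is the best value of a plan with at most $L$ degrees of freedom. For $n\ge3$ and $L\le n-2$, the worst-case ratio of optimal to guaranteed profit lies between $2-L/(n-2)$ and $2-L/n$. In the example of [1], fixed pay guarantees none of the gain from mixing.

These results concern steady states with identical drivers. Idiosyncratic location preferences would smooth the indifference behind Lemma 2, and we have not analyzed that model or any adjustment dynamics. The examples in Theorems 3 and 4 have small profit relative to revenue, while Proposition 1 needs no such restriction. The exact worst-case ratio under Assumption 2, for fixed $\beta$ and $0<L/n<1$, remains open.
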